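# Greedy Chunking for Support Vector Machines Is Exponential in the Worst Case, Even with Bounded Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chunking trains a support vector machine by solving exactly a sequence of subproblems, each containing the current support vectors and some new samples. We prove lower bounds for whole classes of selection rules, including rules that know the solution.

We construct a separable sample of size at most $m$ and polynomial bit length on which, from a prescribed initial pair, every run that always selects a worst margin violator takes at least $2^{\lfloor (m-2)/(32(q+1))\rfloor}$ iterations. At each iteration the run may also select any other violators and any $q$ further samples. The bound persists when the worst violator is replaced by the rate certifying pair computed by Hush and Scovel.

With no greediness assumption, and from the same kind of start, every rule that selects at least $p$ violators (all, if there are fewer) and at most $q$ further samples needs $(m/p)^{\Omega(p/(q+1))}$ iterations in the worst case, for $16(q+1)\le p\le m/8$. Finally, the leading term $m^2LC^2/\epsilon$ of the known bound for working sets of size two is attained, up to logarithms and from a prescribed first working set, by chunking with all samples on or inside the margin.

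## 1 Introduction

Decomposition algorithms avoid storing the Gram matrix of a support vector machine (SVM) by optimizing over one working set of samples at a time. Hush and Scovel (2003) proved two guarantees for them. If every working set contains the current support vectors and a certifying pair, as in *chunking* (Vapnik, 1982; Boser, Guyon, & Vapnik, 1992), the exact optimum is reached in finitely many iterations. If every working set contains a suitably greedy *rate certifying pair*, accuracy $\epsilon$ is reached in $O(m^4LC^2/\epsilon)$ iterations when $\sqrt{1/2}\le C\le mL$. Here $m$ is the sample size, $C$ the slack multiplier and $L$ a kernel norm. They left the tightness of this bound open, and its leading term was later reduced to $m^2LC^2/\epsilon$ (Hush, Kelly, Scovel, & Steinwart, 2006; List & Simon, 2007).

Neither guarantee is polynomial in the length of the input. However, the two can be used together, and both leave the rest of the working set free. This paper asks whether some use of that freedom gives a polynomial-time algorithm.

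We show that none does, if the initial pair is prescribed and each iteration brings in $o(m/\log m)$ samples that are neither support vectors nor margin violators (Corollary 1). The rule may add any set of violators and may know the optimum. Giving up greediness does not help if the rule must add an unbounded number of violators and few other samples (Corollary 2). On the same samples, a well chosen sequence of single violators reaches the optimum in fewer than $m$ iterations (Theorem 2). Thus the delay is caused by the forced insertions themselves. We also show that the term $m^2LC^2/\epsilon$ is tight up to logarithms for chunking with all violators, again from a prescribed start (Theorem 3).

Sections 2 and 3 define the problem and the algorithms. Section 4 constructs the samples, and Section 5 reviews earlier lower bounds and proves ours.

## 2 Preliminaries

A sample $S$ consists of $m$ feature vectors $z_i$ with labels $y_i\in\{-1,1\}$. With $Q_{ij}=y_iy_j\,z_i\cdot z_j$, the dual problem is

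$$\max\; R(\lambda)=\lambda\cdot 1-\tfrac12\lambda\cdot Q\lambda\qquad\text{s.t.}\quad \lambda\cdot y=0,\quad 0\le\lambda_i\le C. \tag{1}$$

Its optimal value is $R^*$, and $L$ is the largest norm of a $2\times2$ principal submatrix of $Q$.

The *subproblem* on a set $W$ is (1) with $\lambda_i=0$ outside $W$. A solution gives a classifier with weight vector $\psi=\sum_i\lambda_iy_iz_i$, whose offset $b$ is a multiplier of the equality constraint. The offset is unique in all subproblems that arise in our constructions. Put

$$V_i=1-y_i(\psi\cdot z_i+b),\qquad V=\max_iV_i .$$

**Definition 1.** Sample $i$ is a *support vector* if $\lambda_i>0$. It is a *violator* if $\lambda_i=0$ and $V_i>0$.

The *gain* of a set of indices is the maximum of $\nabla R(\lambda)\cdot(\lambda'-\lambda)$ over feasible $\lambda'$ that agree with $\lambda$ outside the set. Let $\sigma$ be the gain of the set of all indices. The pair computed by Hush and Scovel has gain at least $\sigma/m^2$ (Chang, Hsu, & Lin, 2000; Hush & Scovel, 2003).

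## 3 A General Chunking Algorithm

**Algorithm B: Chunking with advice $q$.**

```
INPUT: S and a first working set W(0)
for k = 1, 2, ...
    λ(k) ← a solution of the subproblem on W(k−1)
    if there is no violator then return λ(k)
    W(k) ← all support vectors
           ∪ any nonempty set of violators
           ∪ any set of at most q other samples
```

A *run* is any sequence of choices that this scheme permits. A lower bound for all runs in a class therefore applies to randomized rules, history-dependent rules and rules of unlimited computing power.

**Definition 2.** A run is *$\alpha$-greedy* if every $W(k)$, $k\ge1$, contains a violator with $V_i\ge\alpha V$. It has *chunk size at least $p$* if every such $W(k)$ contains at least $p$ violators, or all of them when there are fewer.

Greediness and the gain of a pair are related as follows.

**Lemma 1.** *Let $\lambda\ne0$ solve a subproblem, with all $\lambda_i\le C/2$ and $V>0$. A pair of gain at least $\alpha\sigma$, where $\alpha>0$, contains a violator with $V_i\ge\alpha V/4$. A worst violator and a support vector of the opposite label form a pair of gain at least $\sigma/(2m)$.*

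*Proof.* Since $y\cdot(\lambda'-\lambda)=0$, we have $\nabla R(\lambda)\cdot(\lambda'-\lambda)=\sum_iV_i(\lambda_i'-\lambda_i)$. Support vectors have $V_i=0$, and the other samples have $0\le\lambda_i'-\lambda_i\le C$. So $\sigma\le mCV$, and the gain of a pair $\{i,j\}$ is at most $2C\max(V_i,V_j,0)$.

Raising a worst violator and a support vector of the opposite label by $C/2$ is feasible and gains $CV/2$. In particular $\sigma\ge CV/2$. Both claims follow. ♦

## 4 A Family of Hard Samples

The samples implement a counter. They are grouped into blocks, and a block advances its digit only when all of its members are in the working set together. A rule that knows the solution would assemble the blocks of the high digits first.

To prevent this, the identity of the worst violator determines which half of each such block can be support vectors or violators. Inserting the worst violator changes that half. The halves come from an error correcting code, so $q$ extra samples cannot bridge the change.

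### 4.1 From Inequalities to Samples

Let $s_j(x)=a_j\cdot x+a_j^0$, $j=1,\dots,n$, be affine functions that can be made nonnegative simultaneously. For $J\subseteq\{1,\dots,n\}$ consider

$$\min\ \tfrac12|x|^2\qquad\text{s.t.}\quad s_j(x)\ge0,\ j\in J. \tag{2}$$

Its solution has multipliers $\mu_j\ge0$, zero outside $J$, with $x=\sum_j\mu_ja_j$ and $\mu_js_j(x)=0$.

Assign labels $y_j$ arbitrarily and define samples by $y_jz_j=(1+a_j^0,\,a_j)$. Add two *anchors*, with labels $\pm1$ and feature vectors $(\pm1,0)$.

**Lemma 2.** *Suppose $\sum_j\mu_j\le1/4$ and $C\ge1+|x|^2$. The subproblem on $J$ and the anchors has a solution with $\lambda_j=\mu_j$, both anchors support vectors, and all components at most $C/2$. Every solution has*

$$\psi=(1,x),\qquad b=0,\qquad V_j=-s_j(x),\qquad R=\tfrac12(1+|x|^2).$$

*If the $a_j$ are linearly independent, the solution is unique.*

*Proof.* Give the anchors the values

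$$\lambda_\pm=\tfrac12\Big(1+|x|^2-\sum_j\mu_j\mp\sum_jy_j\mu_j\Big)\in\big[\tfrac14,\tfrac C2\big].$$

Then $\lambda\cdot y=0$. Complementary slackness gives $\sum_j\mu_ja_j^0=-|x|^2$, and so $\psi=(1,x)$. With $b=0$ the anchors have margin $1$ and sample $j$ has margin $1+s_j(x)$. The optimality conditions therefore hold, and the value of $R$ follows.

All solutions share $\psi$ and the set of admissible offsets. The anchors lie strictly between their bounds, which forces $b=0$. When the $a_j$ are independent, $\psi$ and $\lambda\cdot y=0$ determine $\lambda$. ♦

### 4.2 The Counter

Fix $d\ge1$ and an even base $\beta\ge2$. There are $M=2d(\beta-1)$ *blocks* $h=(i,\tau,l)$, with *level* $0\le i<d$, side $\tau\in\{0,1\}$ and $1\le l<\beta$. Each block has a variable $t_h$ and an affine *switch* $e_h(t)$. To define the switches put

$$\pi_i=\sum_{\tau,l}(-1)^{l+1}t_{i,\tau,l}\quad(i<d),\qquad\pi_d=0,$$

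$$e_{i,0,1}=1-\pi_{i+1},\qquad e_{i,1,1}=\pi_{i+1},\qquad e_{i,\tau,l}=t_{i,\tau,l-1}\quad(l\ge2).$$

Let $0\le N<\beta^d$ have base $\beta$ digits $N_0,\dots,N_{d-1}$, and set $N_d=0$. Define $t^N_{i,\tau,l}=1$ if $\tau\equiv N_{i+1}\pmod 2$ and $l\le N_i$, and $t^N_{i,\tau,l}=0$ otherwise. Then $\pi_i(t^N)=N_i\bmod2$.

At $t^N$ the pair $(e_h,t_h)$ equals $(1,1)$, $(1,0)$ or $(0,0)$. We call $h$ *on*, *waiting* or *off* at $N$ accordingly. The waiting blocks are $(i,\,N_{i+1}\bmod2,\,N_i+1)$, one for each level with $N_i<\beta-1$. For $N<\beta^d-1$, let $h_N$ be the waiting block of lowest level.

For every set $X$ of blocks there is exactly one $N$ such that $X$ contains all on blocks and no waiting block. Its digits are determined successively from the top. We call it the *count* of $X$.

If $X$ consists of $h_N$ and the blocks on at $N$, its count is $N+1$. Indeed, let $i$ be the level of $h_N$. Passing to $N+1$ changes the parity of digits $0,\dots,i$, because $\beta$ is even. Hence every block on at $N+1$ lies in $X$, and

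$$\text{a block waiting at }N+1\text{ is off at }N,\text{ or is waiting at }N\text{ and differs from }h_N. \tag{3}$$

Give $(0,\tau,l)$ the *color* $(l-1)\bmod2$, and give all blocks of higher level color $1$. Then $h_N$ has color $N\bmod2$.

### 4.3 The Inequalities

Let $r$ be the power of two with $8(q+1)\le r<16(q+1)$. Each block consists of $r$ *nodes*, at positions $1,\dots,r$. Number the $n=Mr$ nodes block by block, with lower levels first. Let $f(h)$ be the first node of $h$.

We need $2r$ subsets of $\{1,\dots,r\}$, each of size $r/2$, such that

$$|P'\setminus P|\ge q+1\qquad\text{whenever }P\ne P'. \tag{4}$$

The second order Reed–Muller code of length $2^a=r/2$ has $2^{1+a+a(a-1)/2}\ge2r$ words and minimum distance $r/8$ (MacWilliams & Sloane, 1977). Appending to each word its complement and taking supports gives such sets.

Assign distinct sets to the $2r$ combinations of color and position. This gives each node $j$ a *pattern* $P_j$. Let $\chi_j(j')=1$ if the position of node $j'$ lies in $P_j$, and $\chi_j(j')=-1$ otherwise.

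Each node has a variable $u_j$. A bar denotes the mean over a block. Set

$$Z=48nr^3,\qquad G=Z^{2n+1},\qquad D=Z^{2n+4},\qquad\rho=D^{-12M}.$$

For a node $j$ of block $h$ define

$$\begin{aligned}
g_h&=t_h-e_h+G(1-e_h),\\
\delta_j&=e_h-t_h-(u_j-\bar u_h),\\
\varphi_j&=\sum_{j'<f(h)}Z^{2(f(h)-j')-1}\,\chi_{j'}(j)\,\delta_{j'},\\
s_j&=g_h+u_j-\bar u_h-\varphi_j .
\end{aligned} \tag{5}$$

The $\varphi_j$ sum to zero over each block, so $\bar s_h=g_h$. At $t^N$ the value of $g_h$ is $0$, $-1$ or $G$ according as $h$ is on, waiting or off.

The absolute values of all coefficients of all the $e_h$, $g_h$ and $\varphi_j$, as affine functions of $(t,u)$, sum to at most $D/2$. The powers of $Z$ appearing in any one $\varphi_j$ also sum to at most $D/2$.

Arrange the variables in $2M$ groups. First come the single variables $t_h$, by decreasing level and then increasing $(\tau,l)$. Then come the vectors $(u_j)_{j\in h}$, in node order. The $a$-th group has weight $4\rho^{a-1}$. Write $w_h$ for the weight of $t_h$ and $w_h'$ for that of $(u_j)_{j\in h}$. The objective is

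$$\tfrac12\sum_hw_ht_h^2+\tfrac12\sum_hw_h'\sum_{j\in h}u_j^2 .$$

Multiplying each variable by the square root of its weight, which is rational, puts the problem in the form (2). The order of the groups ensures that $g_h-t_h$ depends only on variables heavier than $t_h$, and $\varphi_j$ only on variables heavier than $u_j$.

For any $\mu\in\mathbb R^n$ put $\kappa_h=r\bar\mu_h/w_h$ and $\kappa_j=(\mu_j-\bar\mu_h)/w_h'$. Then, identically in $(t,u)$,

$$\sum_j\mu_js_j=\sum_hw_h\kappa_hg_h+\sum_hw_h'\sum_{j\in h}\kappa_j(u_j-\varphi_j). \tag{6}$$

The gradients of the functions $g_h$ and $u_j-\varphi_j$ form a triangular matrix with unit diagonal. By (6) the gradients of the $s_j$ are linearly independent. The system is therefore feasible and its multipliers are unique.

### 4.4 Solutions of the Subproblems

We first consider one block in isolation.

**Lemma 3.** *Let $c,\nu\in\mathbb R^r$ with $\nu\ge0$. Put $\kappa_j=\nu_j-\bar\nu$ and $s_j=c_j+\kappa_j$, and suppose $\nu_js_j=0$ for all $j$.*

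*(a) $|\kappa_j|\le r\|c\|_\infty$ for all $j$.*

*(b) If all $c_j>0$, then $\nu=0$.*

*(c) Let $\chi\in\{\pm1\}^r$ have sum zero, let $A>0$, and suppose $|c_j+A\chi_j|\le A/r$ for all $j$. If $\nu_{j_0}=0$ for some $j_0$ with $\chi_{j_0}=1$, then $s_j>0$ whenever $\chi_j=-1$.*

*Proof.* (a) Each $\kappa_j$ is nonpositive or equals $-c_j$, and the $\kappa_j$ sum to zero.

(b) At a largest component of $\nu$ we have $s_j\ge c_j>0$, so that component is zero.

(c) Suppose $\bar\nu\ge A-A/r$. The numbers $\bar\nu+A\chi_j+A/r$ are then nonnegative. They bound the $\nu_j$ from above, since a positive $\nu_j$ equals $\bar\nu-c_j$. Their sum exceeds $\sum_j\nu_j$ by exactly $A$. But the excess at $j_0$ alone is at least $2A$, a contradiction. So $\bar\nu<A-A/r$, and $s_j\ge c_j-\bar\nu>0$ when $\chi_j=-1$. ♦

Fix a set $J$ of nodes, and let $N=N(J)$ be the count of the set of blocks wholly contained in $J$. Let $(t,u)$ and $\mu$ be the solution and multipliers of (2).

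Adding a constant to $u$ on one block changes no constraint, so $\bar u_h=0$. Lemma 3 therefore applies to every block, with

$$\nu_j=\mu_j/w_h',\qquad c_j=g_h-\varphi_j+(u_j-\kappa_j). \tag{7}$$

The next lemma shows that light variables have almost no effect on heavy ones. Put $\eta=D^{-M-2}$.

**Lemma 4.** *The values of $t_h$, $e_h$ and $g_h$ are within $\eta$ of their values at $t^N$, and $|u_j-\kappa_j|\le\eta$. Every node of an on block has $\mu_j>0$. All variables have absolute value at most $D^{4M}$, and $\sum_j\mu_j\le D^{4M+1}$.*

*Proof.* Let $\Lambda=\max(1,\|(t,u)\|_\infty)$, and let $\kappa$ collect all the $\kappa_h$ and $\kappa_j$. Differentiate (6) and divide each stationarity equation by the weight of its variable. Triangularity gives

$$\|(t,u)-\kappa\|_\infty\le\rho D\|\kappa\|_\infty .$$

Hence $\|\kappa\|_\infty\le2\Lambda$ and $\|(t,u)-\kappa\|_\infty\le2\rho D\Lambda$.

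If some node $j$ of $h$ has $\mu_j=0$, then $\bar\mu_h=-w_h'\kappa_j$, and so $0\le\kappa_h\le2r\rho\Lambda$. With $\xi=3\rho D\Lambda$, every block is therefore of one of two kinds.

- (i) Some $\mu_j$ is zero, and $|t_h|\le\xi$.
- (ii) All $\mu_j$ are positive, $h\subseteq J$, $g_h=0$ and $t_h\ge-\xi$.

We next bound $\Lambda$. Suppose $U\ge\max(1,\xi)$ bounds all variables heavier than a given group. If the group is $t_h$, then $|t_h|\le DU$ by (i) and (ii). If it is $(u_j)_{j\in h}$, then $|c_j|\le DU$, and Lemma 3(a) gives $|u_j|\le rDU+\xi\le D^2U$. Thus $\Lambda\le D^{4M}\max(1,\xi)$.

Since $3\rho D^{4M+1}<1$, the case $\xi>1$ would give $\Lambda<\Lambda$. So $\Lambda\le D^{4M}$ and $\xi\le D^{2-8M}$. Also $\sum_j\mu_j=\sum_hw_h\kappa_h\le8M\Lambda\le D^{4M+1}$.

Finally we show by induction that the $a$-th variable $t_h$ is within $D^a\xi$ of $t_h^N$. By the induction hypothesis, $g_h-t_h$ is within $D^a\xi$ of $-1$ if $h$ is on, and of $G$ if $h$ is off.

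- A waiting block is not contained in $J$, so it is of kind (i).
- For an off block, $g_h=0$ would force $t_h<-\xi$, so it is of kind (i).
- An on block lies in $J$, so $g_h\ge0$ and $t_h\ge1-D^a\xi>\xi$. It is of kind (ii), and $g_h=0$ gives the estimate.

The errors in $e_h$ and $g_h$ are then at most $D^{M+1}\xi\le\eta$. ♦

When $N<\beta^d-1$, the *leader* $j^*$ of $J$ is the first node of $h_N$ that is not in $J$.

**Lemma 5.** *Nodes of off blocks have $s_j>0$. If $N<\beta^d-1$, the following also hold.*

*(a) Every node of $J\cap h_N$ has $\mu_j>0$.*

*(b) $s_{j^*}\le-1/2$, every earlier node has $s_j\ge0$, and every node has $s_j\ge-D$.*

*(c) Let $h\ne h_N$ be waiting, and suppose $J$ misses a node of $h$ with position in $P_{j^*}$. Then $s_j>0$ at all nodes of $h$ with position outside $P_{j^*}$.*

*Proof.* We go through the blocks in node order.

*Blocks up to $h_N$.* If $N=\beta^d-1$, this part covers all blocks. We claim that in the $a$-th block $|\delta_j|\le D^a\eta$, except at the nodes of $h_N\setminus J$. By induction $|\varphi_j|\le\frac12D^a\eta\le D^{-2}$ in that block. The block is off, on, or equal to $h_N$.

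- If it is off, all $c_j$ are positive. Lemma 3(b) gives $\kappa_j=0$ and $s_j>0$. Hence $|u_j|\le\eta$ and $|\delta_j|\le3\eta$.
- If it is on, all its nodes have $s_j=0$ by Lemma 4.
- If it is $h_N$, all $c_j$ are within $1/4$ of $-1$. A node with $\mu_j=0$ has $s_j=c_j-\bar\nu\le-1/2$, so it is not in $J$. The nodes of $J$ therefore have $\mu_j>0$ and $s_j=0$.

In the last two cases a node with $s_j=0$ has $\delta_j=(e_h-t_h+g_h)-\varphi_j$, and the bracket vanishes at $t^N$. So $|\delta_j|\le3\eta+|\varphi_j|\le D^a\eta$. This proves the claim, part (a), and the first two statements of (b).

At a node of $h_N\setminus J$, Lemma 3(a) gives $-2r\le\kappa_j\le0$, and $\delta_j$ is within $3\eta$ of $1-\kappa_j$. At such a node we have $s_j\ge-3r$ and

$$\tfrac12\le\delta_j\le3r. \tag{8}$$

*Blocks after $h_N$.* For such a block put $A_h=Z^{2(f(h)-j^*)-1}$, so that $Z\le A_h\le Z^{2n}$. We claim that for $j\in h$,

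$$|\varphi_j-A_h\delta_{j^*}\chi_{j^*}(j)|\le\frac{A_h}{8r},\qquad|\delta_j|\le6r^2A_h. \tag{9}$$

Consider the terms of $\varphi_j$ other than that of $j^*$.

- The nodes before $j^*$ together contribute at most $D^{M+1}\eta\le A_h/Z$.
- A node of $h_N$ after $j^*$ contributes at most $3rA_h/Z^2$.
- A node of an intermediate block $h'$ has coefficient at most $A_h/(ZA_{h'})$ in absolute value. By induction it contributes at most $6r^2A_h/Z$.

The total is at most $6nr^2A_h/Z=A_h/(8r)$, which is the first inequality of (9). With (8) it gives $|\varphi_j|\le4rA_h\le G/2$.

If $h$ is off, all $c_j$ are again positive, so $s_j>0$ and $|\delta_j|\le3\eta$. Otherwise $|c_j|\le5rA_h$, and Lemma 3(a) shows that $|\delta_j|$ and $|s_j|$ are at most $6r^2A_h\le D$. This completes (9) and part (b).

For a waiting block $h$, put $A=A_h\delta_{j^*}\ge A_h/2$. By (7) and (9),

$$|c_j+A\chi_{j^*}(j)|\le\frac{A_h}{8r}+2\le\frac Ar .$$

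Part (c) now follows from Lemma 3(c). ♦

## 5 Convergence

Exponential examples for particular insertion rules go back to Klee and Minty (1972). For minimum norm problems they were given by De Loera, Haddock, and Rademacher (2020), and by Disser and Mosis (2026), who treat Wolfe's greedy rule and the Lawson–Hanson algorithm. These methods insert one prescribed element per step.

The closest earlier construction known to us is that of Friedmann (2011). It is exponential for the strategy improvement rule that optimizes over all improving edges of a game, which is an analogue of adding every violator. We owe to that work, and to Fearnley (2010), the idea of keeping a valuable structure incomplete by repeated distraction. In Section 4 the distraction must also survive insertions chosen by an opponent. This is the purpose of the leader and the code.

Bounds for all pivot rules are known for active-set *maximization* of a convex function (Bach, Disser, Huiberts, & Mosis, 2025), which is not a convex program. For the simplex method, the recent disproof of the polynomial Hirsch conjecture gives a superpolynomial bound (see the account in arXiv:2612.37748). Diameter bounds of that kind cannot exceed quasi-polynomial size (Kalai & Kleitman, 1992).

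In the other direction, Clarkson's (1995) sampling methods, adapted to SVMs by Balcázar, Dai, and Watanabe (2001), need few rounds. They bring in more non-violators per round than there are support vectors, and so fall outside the range of our bounds.

### 5.1 A Lower Bound for Greedy Selection

**Theorem 1.** *Let $d\ge1$, $q\ge0$ and $1/\alpha\ge1$ be integers, let $\beta\ge2$ be even, and let $r$ be the power of two with $8(q+1)\le r<16(q+1)$. There is a linearly separable sample of size $m=2dr(\beta-1)+2$, with rational coordinates of bit length polynomial in $m$ and $\log(1/\alpha)$, that has the following property for all $C\ge6$. In every $\alpha$-greedy run with advice $q$, started from the two anchors and at most $q$ other samples:*

1. *there are at least $\beta^d$ iterations;*
2. *$R(\lambda(k))<R^*/2$ for all $k\le\beta^{d-1}$;*
3. *every iterate except the last misclassifies a sample and has at most $(d+1)r/2$ violators.*

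*Proof.* Multiply $s_j$ by $D^{4M+2}(4D/\alpha)^{n-j}$ and form the sample of Section 4.1. This changes neither the solutions of (2) nor the signs of slacks and multipliers. The stated bit length follows from $\log D=O(n\log n)$.

By Lemma 4 the multipliers now sum to less than $1/4$. Also $|x|^2$ is within $1/10$ of $4t_{d-1,0,1}^2$, because all other variables have weight at most $4\rho$. In particular $|x|^2<5$. So Lemma 2 describes the unique solution of every subproblem that contains the anchors, and the anchors never leave the working set. Taking all nodes for $J$ shows that the sample is separable.

By Lemma 5(b), the leader has $V_{j^*}>1$ and every other sample has $V_j<\alpha V_{j^*}$. Thus the leader is misclassified, and an $\alpha$-greedy run must select it. By Lemmas 4 and 5, the run stops exactly when $N=\beta^d-1$.

Call $J$ *blocked* if $N(J)=\beta^d-1$, or if every waiting block other than $h_{N(J)}$ satisfies the hypothesis of Lemma 5(c). The first working set has at most $q<r/2$ nodes, so it is blocked and has count $0$.

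Let $J$ be blocked, with count $N<\beta^d-1$ and leader $j^*$. Put $P=P_{j^*}$, and let $J'$ be the set of nodes in the next working set. By Lemmas 4 and 5:

- $J'$ contains all on blocks, the set $J\cap h_N$, and $j^*$;
- in each off block, and in each waiting block other than $h_N$, at most $q$ nodes of $J'$ have position outside $P$.

No block of the second kind is contained in $J'$. There are two cases.

If $h_N\not\subseteq J'$, then $N(J')=N$ and the new leader is a later node of $h_N$. If $h_N\subseteq J'$, then $N(J')=N+1$, and the new leader, if there is one, lies in a block of the other color. In both cases a new leader has a pattern $P'\ne P$.

Now take a block that is waiting at $N(J')$ and does not contain the new leader. It is of the second kind, by (3) if the count has changed. By (4) it has at least $q+1$ nodes with position in $P'\setminus P$, so $J'$ misses one of them. Hence $J'$ is blocked.

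It follows that every working set is blocked and that the count grows by at most one per iteration. This proves statement 1. The violators lie in $h_N$ or in one half of another waiting block, which completes statement 3.

For $k\le\beta^{d-1}$ the top digit is zero, so $|t_{d-1,0,1}|\le\eta$ and $R(\lambda(k))<1$. At the optimum $t_{d-1,0,1}\ge1-\eta$, so $R^*>2$. This proves statement 2. ♦

**Corollary 1.** *Let $m\ge32(q+1)+2$ and $C\ge6$. There is a separable sample of size at most $m$, with bit length polynomial in $m$, on which a run with advice $q$ started from the anchors takes at least*

$$2^{\lfloor(m-2)/(32(q+1))\rfloor}$$

*iterations, provided each $W(k)$, $k\ge1$, contains a worst violator or a pair of gain at least $\sigma/m^2$.*

*Proof.* In Theorem 1 take $\beta=2$, $\alpha=1/(4m^2)$ and $d$ equal to the displayed exponent. All iterates have $\lambda_i\le C/2$, so the run is $\alpha$-greedy by Lemma 1. ♦

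### 5.2 A Lower Bound for Arbitrary Selection

**Corollary 2.** *Let $16(q+1)\le p\le m/8$ and $C\ge6$. There is a separable sample of size at most $m$, with bit length polynomial in $m$, on which every run with advice $q$ and chunk size at least $p$, started from the anchors, takes at least*

$$\Big(2\Big\lfloor\frac m{8p}\Big\rfloor\Big)^{\lfloor p/(8(q+1))\rfloor-1}$$

*iterations.*

*Proof.* In Theorem 1 take $\alpha=1$, with $\beta$ the displayed base and $d$ the displayed exponent. Then $(d+1)r/2\le p$, and the sample size is at most $2dr\beta\le4p\beta\le m$.

If the selections so far have been $1$-greedy, the current iterate has at most $p$ violators by statement 3. The run must select all of them, including the worst. By induction the whole run is $1$-greedy. ♦

Some hypothesis of greediness or chunk size is needed for these samples.

**Theorem 2.** *On each sample of Theorem 1, with $C\ge6$, some run started from the anchors adds one violator per iteration, uses no advice, and takes at most $m-1$ iterations.*

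*Proof.* Call a set $B$ of nodes *full* if all its multipliers are positive in (2) with $J=B$. The support of the optimal multipliers is full.

Given a nonempty full set $B$, choose $j\in B$ to maximize the optimal value for $B\setminus\{j\}$. Let $B'$ be the support of the multipliers for $B\setminus\{j\}$. That solution violates $j$, since otherwise it would solve the problem for $B$ with $\mu_j=0$.

Suppose some $i\in B\setminus\{j\}$ were missing from $B'$. Then $B\setminus\{i\}$ would contain $B'\cup\{j\}$ and have a strictly larger value, contrary to the choice of $j$. So $B\setminus\{j\}$ is full.

Repeating this step leads from the optimal support to the empty set. The reversed sequence is the required run. ♦

### 5.3 Dependence on the Accuracy

The scales in Section 4 are too far apart to give a sharp bound in terms of $\epsilon$. For this we use a second construction. It starts from the dual of the Klee–Minty variant of Kitahara and Mizuno (2011), in which all steps make equal progress. By *full chunking* we mean the rule $W(k)=\{i:V_i\ge0\}$, which selects every sample on or inside the margin.

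**Theorem 3.** *Let $d\ge1$ and let $m$ be a positive multiple of $4d+2$. There are a sample of size $m$, numbers $C,\epsilon>0$ and a first working set such that full chunking has $R^*-R(\lambda(k))>\epsilon$ for all $k\le2^{d-1}$, while*

$$2^d\le T:=\frac{m^2LC^2}{\epsilon}=O(d^8\,2^d).$$

*Thus $\Omega(T/\log^8T)$ iterations are needed.*

*Proof.* The variables are $t_0,\dots,t_{d-1}$ and $u_{i,\tau}$, for $0\le i<d$ and $\tau=\pm1$. Put $t_d=1$. Each index $(i,\tau)$ gives a *pair* of inequalities

$$s^\pm_{i,\tau}=g_{i,\tau}\pm(u_{i,\tau}+\varphi_i)\ge0,\qquad g_{i,\tau}=t_i-\tau t_{i+1},$$

where $\varphi_0=0$ and $\varphi_i=2d(1-t_0)-2\sum_{l<i}(1-t_l)$ for $i\ge1$. With $H=50d^4$ and $t_i^\circ=-H2^i$, the objective is $\frac12|t-t^\circ|^2+\frac12|u|^2$.

For $0\le N<2^d$, let $t_i^N$ be $1$ or $-1$ according as bit $i$ of $N$ is $1$ or $0$. At $t^N$ the *basic* pairs $(i,t_it_{i+1})$ have $g=0$. The other pair of level $i$ has $g=2t_i$. Also $0\le(-1)^N\varphi_i\le4d$.

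If $i^*$ is the lowest zero bit of $N$, then $\varphi_{i^*}=0$ and $|\varphi_i|\ge4$ for $i>i^*$. The basic pairs at $N+1$ are obtained by exchanging the two pairs of level $i^*$.

Call a set $J$ of inequalities *of type $N$* if it contains all basic pairs, and if from each pair with $g(t^N)=-2$ it contains at most the inequality of sign $(-1)^N$.

*The solution for type $N$.* We claim that $t=t^N$, and that each $u_{i,\tau}$ is the point nearest zero allowed by the inequalities of its pair in $J$. These values satisfy $|u_{i,\tau}|\le6d$.

Stationarity in $u$ requires $\mu^+-\mu^-=u$ for each pair. For a nonbasic pair with $u\ne0$, put multiplier $|u|$ on its tight inequality. Let $\Pi_i=\mu^++\mu^-$ for the basic pair of level $i$. Stationarity in $t_i$ reads

$$\Pi_i-t_{i-1}t_i\Pi_{i-1}=H2^i+E_i,\qquad|E_i|\le1+2d\cdot6d\,(2d+1)\le37d^3,$$

where the second term on the left is absent for $i=0$. Hence $\Pi_i=t_i\sum_{l\le i}t_l(H2^l+E_l)$, which lies between $13d^4$ and $H2^{i+1}$. The multipliers $(\Pi_i\pm u)/2$ are positive, which proves the claim. All multipliers together sum to at most $H2^{d+2}$.

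*The next set has type $N+1$.* Let $N<2^d-1$, and let $J'$ be the set of inequalities with $s\le0$ at this solution. It contains the basic pairs. It also contains the other pair of level $i^*$, whose slacks are $-2\pm u$ with $|u|\le2$.

In every remaining pair, the inequality of sign $(-1)^N$ has slack $g+|\varphi_i|>0$ when $u=0$. If $u\ne0$, the opposite inequality belongs to $J$ and is tight. Then $g=2$ and the slack in question is $4$. So from these pairs $J'$ contains only inequalities of sign $(-1)^{N+1}$. The pair that ceases to be basic has $g(t^{N+1})=2$. Hence $J'$ has type $N+1$.

*The sample.* The objective value for type $N$ is a constant plus $2HN+\frac12|u|^2$, and $\frac12|u|^2\le36d^3$. For $N<2^{d-1}$ it is therefore more than $H2^{d-1}$ below the optimum.

Put $\theta=1/(H2^{d+4})$ and $x=\theta(t-t^\circ,u)$, and multiply all inequalities by $\theta$. Then $|x|\le1$, and the multipliers sum to at most $1/4$. Lemma 2 applies with $C=2$, and the $4d+2$ feature vectors have norm $O(d)$.

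Replace each sample by $\ell=m/(4d+2)$ copies and take $C=2/\ell$. Dividing each $\lambda_i$ equally among the copies preserves the optimality conditions and the values of $\psi$, $b$ and $R$. Full chunking selects all copies of a sample or none.

Start from all copies of the anchors and of the basic pairs at $N=0$. Iteration $k$ then solves a problem of type $k-1$. Take $\epsilon=\theta^2H2^{d-1}=1/(H2^{d+9})$. The bounds on $T$ follow from $mC=8d+4$ and $1\le L=O(d^2)$. ♦

### 5.4 Summary of Rates

The finite termination argument of Hush and Scovel gives at most $2^m$ iterations. For fixed $q$ and a prescribed start, Corollary 1 shows that the worst case is $2^{\Theta(m)}$ for every chunking algorithm that uses their pair. The bound is superpolynomial whenever $q=o(m/\log m)$. This range is optimal up to the logarithm, since with $q=m$ the second working set can be the whole sample.

For rules that add only violators, Corollary 2 gives $(m/p)^{\Omega(p)}$ iterations when $16\le p\le m/8$. No such rule is polynomial from every start if its chunk size tends to infinity with $m$, however slowly.

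In Theorem 3, with equal division among copies, Lemma 1 shows that each working set after the first contains a pair of gain at least $\sigma/(2m)$. Pairs of this quality are what yield the leading term $m^2LC^2/\epsilon$ for working sets of size two (Hush *et al.*, 2006; List & Simon, 2007). Optimizing exactly over all support vectors and all violators therefore improves that term by at most a polylogarithmic factor in the worst case. This holds already for $m=O(\log T)$.

## 6 Discussion

We have shown that the greedy choice used to obtain a convergence rate can also keep chunking from finishing quickly. The obstruction does not come from a lack of information, since the rest of the working set may be chosen with the solution in hand. It also does not concern only the last digits of accuracy: in Theorem 1 the criterion stays below half its optimum for $\beta^{d-1}$ iterations.

The iteration bounds of Theorem 1 and its corollaries also hold for the Gaussian kernel, with a larger $C$. The vectors $z_i$ are affinely independent, so any small symmetric perturbation of their squared distances is again a set of squared Euclidean distances. For small $\gamma>0$ there are thus points $x_i$ with

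$$\exp(-|x_i-x_j|^2)=1-\gamma|z_i-z_j|^2/2 .$$

On the hyperplane $\lambda\cdot y=0$ the resulting quadratic form is $\gamma\,\lambda\cdot Q\lambda$. Replacing $C$ by $C/\gamma$ gives the same margins, support vectors and runs.

Our results have several limits. The first working set is prescribed, apart from $q$ samples. The samples are badly scaled, as the known upper bounds force them to be. Algorithms that hold some support vectors fixed outside the working set are not covered. Hush and Scovel's definition of a rate certifying pair compares its gain with $R^*-R(\lambda)$, whereas we use the stronger comparison with $\sigma$ that their selection algorithm satisfies.

We do not know whether an exponential bound holds for every rule of chunk size two, or for greedy rules whose advice is a fixed fraction of $m$.
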